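# Higher Penalties Can Entrench Crime: Fixation in the Inspection Game with Rare Inspectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed equilibrium of the Inspection Game, the crime rate does not respond to the penalty $p$. Simulations of imitation dynamics suggest that demographic noise restores deterrence and makes the probability $\rho_0$ of eradicating crime U-shaped in $p$. We determine $\rho_0$ up to a vanishing error for $N$ citizens and $M$ inspectors whenever $M\to\infty$, $M/N\to0$, and the initial frequencies stay away from 0 and 1. The other payoffs are fixed, but the penalty may depend arbitrarily on $N$, outside a narrow window around a threshold $p_+$ of order $(N/M)\ln N$. Above $p_+$, crime dies out. Below it, $\rho_0$ is given by an explicit formula if $pM^3/N\to\infty$, and by a diffusion limit if $pM^3/N$ is bounded. When crime starts at its equilibrium rate, the formula reduces to $1/[1+(pM^3/N)^{1-2g/p}]$, where $g$ is the gain from crime. For this start and $N^{1/3}\ll M\ll N$, a fixed penalty below $2g$ therefore eradicates crime, while a fixed penalty above $2g$ makes it universal. The threshold $2g$ is shared by a broad class of imitation rules. The high-penalty branch is absent for bounded rules such as the Fermi rule.

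## 1 Introduction

Whether harsher punishment reduces crime is a basic question in the economics of law enforcement. For a person facing a fixed risk of detection the answer is yes [1]. Tsebelis [2] observed that this risk is not fixed, because inspectors respond to crime. In the equilibrium of the resulting Inspection Game, a larger penalty lowers the inspection rate and leaves the crime rate unchanged. Replicator dynamics give the same answer, since their time averages equal the equilibrium frequencies [3].

Ishikawa and Fontanari [4] proposed that demographic noise removes this paradox. In finite populations of imitators, crime eventually disappears or becomes universal, and the probability $\rho_0$ of the first outcome can depend on the penalty. From simulations and phase portraits they drew three conclusions: high penalties suppress crime, so do light ones, and with rare inspectors only the initial crime rate matters. They did not obtain an expression for $\rho_0$ or the ranges in which these conclusions hold. We obtain both when inspectors are numerous but form a vanishing fraction of society.

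Several ingredients have precedents. That a cyclic system is absorbed at the boundary its orbits approach most closely underlies the law of the weakest [5, 6], which Berr et al. support by simulations and a scaling argument. Using a Fokker–Planck approximation, Parker and Kamenev [7] found that predator and prey populations of sizes $M\ll N$ last about $M^{3/2}N^{-1/2}$ cycles. They noted that this description ends at $M\approx N^{1/3}$ and that near-symmetry matters only in a logarithmically narrow window. An averaging principle for a cyclic model is proved in [8]. Treating a single bottleneck as an inhomogeneous branching process [9] is a standard approximation for epidemic fade-out [10, 11]. Fixation in bimatrix games has been studied under weak selection [12] and in a sender–receiver game [13]. The present problem involves two competing boundaries, any number of bottlenecks, and an unbounded penalty. We treat the Markov chain itself.

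Our main result, Theorem 1, is one formula that covers both absorption on the first lap and absorption after many laps. With Theorem 2, it gives the following picture for $1\ll M\ll N$ and interior initial states.

First, noise can reverse the effect of punishment. If $M\gg N^{1/3}$, replacing a fixed penalty by a larger one never increases $\rho_0$ in the limit. From the equilibrium crime rate, $\rho_0$ drops from one to zero as the penalty crosses twice the gain.

Second, the U has sharp walls. Its high-penalty branch begins at a penalty of order $(N/M)\ln N$. It disappears if the response to payoff differences saturates.

Third, consider a fixed penalty and a fixed crime rate different from the equilibrium rate. The initial crime rate decides the outcome when $M\ll N/\ln N$, as predicted in [4]. When $N/\ln N\ll M\ll N$, only the comparison of $p$ with $2g$ matters.

Sections 2 and 3 describe the game and the dynamics, and Sec. 4 introduces the relevant features of the deterministic orbits. The results are stated in Sec. 5 and proved in Sec. 6, with two lemmas deferred to Appendices A and B. Section 7 discusses their meaning and limits.

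## 2 The Inspection Game

A citizen and an inspector receive the following payoffs, with the citizen's listed first.

| | Inspect | Not Inspect |
|---|---|---|
| Crime | $g-p,\ r-k$ | $g,\ 0$ |
| No Crime | $0,\ -k$ | $0,\ 0$ |

Here $p>g>0$ and $r>k>0$. The unique Nash equilibrium has crime rate $k/r$ and inspection rate $g/p$.

## 3 Imitation dynamics

Let $X$ of the $N$ citizens be criminals and let $Y$ of the $M$ inspectors inspect. Put $x=X/N$ and $y=Y/M$. At each step a random focal citizen plays a random focal inspector, and a model citizen plays a model inspector, both drawn from the remaining individuals. Each focal player then independently copies its model with probability $h(f_{\rm model}-f_{\rm focal})/\Delta$, where $f$ denotes the realized payoff.

We allow any nondecreasing $h:\mathbb R\to[0,\infty)$ that is strictly increasing on $[0,\infty)$, and any $\Delta\ge h(\max\{g,p-g,k,r-k\})$. The model of [4] is the *linear rule* $h(t)=\max(t,0)$. The Fermi rule $h(t)=1/(1+e^{-t})$ is a bounded example.

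**Standing assumptions.** The rule $h$ and the payoffs $g,k,r$ are fixed, while $M\to\infty$ and $M/N\to0$. The penalty and the initial state may depend on $N$. In Sec. 5, $(x_0,y_0)$ stays in a compact subset of $(0,1)^2$. If $h(0)>0$, we also require $p-g$ to be bounded away from zero.

With $\hat h(t)=h(t)-h(-t)$, define the weights
$$a=\hat h(g),\qquad b=\hat h(p-g),\qquad c=\hat h(k),\qquad d=\hat h(r-k).\tag{1}$$
For the linear rule they are $g$, $p-g$, $k$ and $r-k$.

Let a step last time $1/\Delta$, so that a rate is $\Delta$ times a one-step probability. Put $S_X=\frac{X(N-X)}{N(N-1)}$ and $S_Y=\frac{Y(M-Y)}{M(M-1)}$. The marginal rates are
$$\begin{aligned}X\to X+1&:\ S_X[a(1-y)+n(y)],&\quad X\to X-1&:\ S_X[by+n(y)],\\ Y\to Y+1&:\ S_Y[dx+m(x)],& Y\to Y-1&:\ S_Y[c(1-x)+m(x)],\end{aligned}\tag{2}$$
where $n(y)=(1-y)h(-g)+yh(g-p)$ and $m(x)=(1-x)h(-k)+xh(k-r)$.

Both counts move in the same direction at rate
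$$R_{\rm same}=S_XS_Y\,[h(g-p)h(r-k)+h(p-g)h(k-r)]/\Delta\le 2h(0)S_XS_Y.$$
Writing $C$ for positive constants independent of $N$, we therefore have
$$\min(a,b)\le C,\qquad n\le C\min(a,b),\qquad R_{\rm same}\le C\min(a,b)S_XS_Y.\tag{3}$$

The chain ends in a corner, and $\rho_0$ is the probability that it ends with $X=0$. The *reflection* $(x,y)\mapsto(1-x,1-y)$ preserves the form of (2) and (3). It exchanges $a$ with $b$, $c$ with $d$, and $\rho_0$ with $1-\rho_0$.

## 4 Orbits of the replicator equations

For a function $F$ of the state, let $\mathcal LF$ and $\Gamma F$ be the mean and mean square of its one-step increment, divided by the duration of a step. Set
$$\alpha=\frac{M-1}{N-1},\qquad x^*=\frac{c}{c+d},\qquad \mu=\frac{cd}{c+d},\qquad \psi(x)=(c+d)(x^*-x).$$
Also put $s(x)=dx+c(1-x)+2m(x)$ and $s^*=s(x^*)$. Then
$$\begin{aligned}\mathcal Lx&=\frac{x(1-x)[a(1-y)-by]}{N-1},&\quad \Gamma x&\le \frac{C(a+by)x(1-x)}{N^2},\\ \mathcal Ly&=-\frac{y(1-y)\psi(x)}{M-1},&\Gamma y&=\frac{s(x)y(1-y)}{M(M-1)}.\end{aligned}\tag{4}$$

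The two drifts define the replicator equations. Their orbits run counterclockwise and conserve
$$\mathcal H=\frac{U(x)}{\alpha}-a\ln y-b\ln(1-y),\qquad U(x)=c\ln\frac{x^*}{x}+d\ln\frac{1-x^*}{1-x}.\tag{5}$$
Note that $U'=-\psi/[x(1-x)]$ and $U\ge (x-x^*)^2/C$.

A large orbit has two bottlenecks, both at $x=x^*$. At the lower one $y\approx e^{-\mathcal H/a}$, and losing the strategy Inspect there leads to universal crime. At the upper one $1-y\approx e^{-\mathcal H/b}$, and losing Not Inspect there eradicates crime. For a weight $\nu>0$, put
$$\sigma_\nu=\sqrt{\frac{\alpha\nu}{\mu}},\qquad \kappa_\nu=\sqrt{\frac2\pi}\,\frac{\mu M\sigma_\nu}{s^*},\qquad \lambda_\nu=\kappa_\nu\, e^{-\mathcal H(x_0,y_0)/\nu}.\tag{6}$$
One may think of $\lambda_a$ and $\lambda_b$ as the mean numbers of lineages that survive the lower and upper bottlenecks of the initial orbit.

## 5 Finite population analysis

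Define
$$\Omega=\frac{(a+b)M^3}{N},\qquad q=\frac1{1+\Omega^{(b-a)/(a+b)}},\qquad b_+=\frac{c\ln N}{\alpha\ln[1/(1-y_0)]}.\tag{7}$$
Let $\mathcal E$ be an exponential random variable of mean one. The probability that the fractional part of $\lambda q/\mathcal E$ is less than $q$ is
$$\Psi(\lambda,q)=e^{-\lambda}+\sum_{i\ge1}\left(e^{-\lambda q/(i+q)}-e^{-\lambda q/i}\right).\tag{8}$$

The density of $\lambda q/\mathcal E$ at $t$ is unimodal and at most $\min\{1/t,\ C/(\lambda q)\}$. Comparing its sums over $t,t+1,\dots$ with its integral gives
$$e^{-\lambda}\le\Psi\le e^{-\lambda}+Cq,\qquad 1-\Psi\le C(1-q),\qquad|\Psi-q|\le C/\lambda.\tag{9}$$
Hence $\Psi$ extends continuously to $[0,\infty]\times[0,1]$, with $\Psi(\lambda,0)=e^{-\lambda}$, $\Psi(\infty,q)=q$ and $\Psi(0,q)=\Psi(\lambda,1)=1$.

**Theorem 1.** *Under the standing assumptions, suppose that $\Omega\to\infty$.*

*(i) If $\limsup b/b_+<1$, then*
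$$\rho_0=\begin{cases}\Psi(\lambda_b,q)+o(1),&x_0\ge x^*,\\[2pt] 1-\Psi(\lambda_a,1-q)+o(1),&x_0\le x^*.\end{cases}\tag{10}$$

*(ii) If $\liminf b/b_+>1$, then $\rho_0\to1$.*

**Theorem 2.** *Under the standing assumptions, suppose that $aM^3/N\to A$ and $bM^3/N\to B$ are finite, that $y_0\to\bar y$, and that $M(x_0-x^*)\to\bar v$. If $\bar v=+\infty$ then $\rho_0\to1$, and if $\bar v=-\infty$ then $\rho_0\to0$. Otherwise $\rho_0$ tends to the probability that $y$ is absorbed at 1 in the diffusion*
$$\begin{aligned}\mathrm dy&=(c+d)\,v\,y(1-y)\,\mathrm dt+\sqrt{s^*y(1-y)}\,\mathrm dW,\\ \mathrm dv&=x^*(1-x^*)\,[A(1-y)-By]\,\mathrm dt,\end{aligned}\tag{11}$$
*started at $(\bar v,\bar y)$.*

If $A=B=0$, then $v$ is constant and this probability is Kimura's expression [14]
$$\frac{1-e^{-2(c+d)\bar v\bar y/s^*}}{1-e^{-2(c+d)\bar v/s^*}},$$
read as $\bar y$ when $\bar v=0$. A fixed penalty is therefore irrelevant for all interior starts when $M\ll N^{1/3}$. Above that scale it can be decisive.

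**Corollary 1.** *Let $x_0=x^*+O(1/N)$, $\Omega\to\infty$ and $\limsup b/b_+<1$. Then $\rho_0=q+o(1)$. For the linear rule this reads*
$$\rho_0=\frac1{1+(pM^3/N)^{1-2g/p}}+o(1).\tag{12}$$
*In particular, let $M\gg N^{1/3}$. For every admissible rule and fixed $p$, the limit of $\rho_0$ is $1$, $1/2$ or $0$ according as $p<2g$, $p=2g$ or $p>2g$. If $h$ is bounded, then $\rho_0\to0$ whenever $\liminf p>2g$, however fast $p$ grows.*

*Proof.* By reflection take $a\le b$. Then $\lambda_b\asymp\sqrt\Omega\to\infty$. Along subsequences, either $q\to0$, or $b/a\to1$ and $\lambda_a\to\infty$. In both cases each line of (10) equals $q+o(1)$. Finally, $\hat h$ is strictly increasing, and $b/b_+\to0$ when $b$ is bounded. ∎

**Corollary 2.** *Let $M\gg N^{1/3}$ and fix $p'>g$. If $\liminf p>p'$ and the penalty $p$ satisfies $\limsup b/b_+<1$, then $\rho_0(p)\le\rho_0(p')+o(1)$.*

*Proof.* By (5) and (6), $\lambda_a$ decreases and $\lambda_b$ increases with the penalty. Either $q(p')\to1$ or $q(p)\to0$. In each case the claim follows from (10), the boundary values of $\Psi$, and $\Psi\ge e^{-\lambda}$. ∎

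The next result locates the walls of the U. For the linear rule put
$$J=\frac{N\,U(x_0)}{M\ln M},\qquad p_+=\frac{kN\ln N}{M\ln[1/(1-y_0)]}.\tag{13}$$

**Corollary 3.** *Take the linear rule, and let $x_0$ converge to a limit other than $k/r$.*

*(i) If $x_0>k/r$, put $p_-=g+\max(g,J)$. Then*
$$\rho_0\to\begin{cases}1&\text{if }\limsup p/p_-<1,\\ 0&\text{if }\liminf p/p_->1\text{ and }\limsup p/p_+<1,\\ 1&\text{if }\liminf p/p_+>1.\end{cases}$$

*(ii) If $x_0<k/r$ and $\limsup J<g$, the same holds with $p_-=2g$.*

*(iii) If $x_0<k/r$ and $\liminf J>g$, there is no light-penalty branch: $\rho_0\to0$ whenever $\limsup p/p_+<1$.*

*Proof.* If $\Omega$ is bounded, then $J/p\to\infty$ and Theorem 2 gives the claims. Let $\Omega\to\infty$. For $\nu\in\{a,b\}$, set $D=U(x_0)/(\alpha\nu)\sim(J/\nu)\ln M$. Then
$$\kappa_\nu e^{-D}\asymp MD^{-1/2}e^{-D}.$$
This tends to 0 if $\limsup\nu/J<1$ and to $\infty$ if $\liminf\nu/J>1$. Moreover $\lambda_\nu\le\kappa_\nu e^{-D}$, and the two are comparable when $\nu=\max(a,b)$.

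In (i), a penalty below $p_-$ therefore gives $q\to1$ or $\lambda_b\to0$ along subsequences. A penalty above $p_-$ gives $q\to0$ and $\lambda_b\to\infty$. In (ii), a penalty below $2g$ gives $q\to1$ and $\lambda_a\to\infty$, while one above gives $q\to0$. In (iii), $\lambda_a\to0$. Now apply Theorem 1. ∎

## 6 Derivation of the fixation probabilities

### 6.1 Conventions and the loss of a rare strategy

All statements concern sequences of models and states. We pass freely to subsequences along which the relevant quantities converge, possibly to infinity. We write $\rho$ for the probability of ending at $X=0$ from a general state. "W.h.p." means with probability tending to one, and $o_P(1)$ denotes convergence to zero in probability.

Results about sequences of starting states apply at stopping times, by the strong Markov property and a worst-case choice of state. When an estimate holds for each fixed value of a parameter, a diagonal argument lets that parameter tend *slowly* to its limit.

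Time integrals are sums over steps. We use two elementary facts.

- The process $F_t-F_0-\int_0^t\mathcal LF$ is a martingale. Its maximum modulus up to a stopping time $\tau$ has second moment at most $4\,\mathbb E\int_0^\tau\Gamma F$.
- If $F\ge0$ and $\mathcal LF\le GF$, then $F_t\exp(-\int_0^tG)$ is a supermartingale.

Call a sequence of states *regular* if
$$x(1-x)=N^{-o(1)},\quad \limsup y<1,\quad \alpha b=O(\ln N),\quad \limsup\frac{\alpha b}{\ln N}\ln\frac1{1-y}<c.\tag{14}$$
The last two conditions are automatic if $\alpha b=o(\ln N)$.

**Lemma 1.** *Let $\nu\ge a$ satisfy $\sigma_\nu\to0$ and $\kappa_\nu\to\infty$. Suppose that the start is regular, that $x_0\le x^*+O(\sigma_\nu)$, and that $\kappa_\nu y_0e^{-U(x_0)/(\alpha\nu)}\to0$. Then $\rho\to0$.*

The proof is in Appendix A.

### 6.2 Repeated bottlenecks

In this subsection we assume
$$\sigma:=\sigma_a\to0,\qquad\kappa:=\kappa_a\to\infty,\qquad\beta:=b/a=O(\ln\kappa).\tag{15}$$
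These imply $\alpha b=o(\ln N)$. We measure time in units of $(N-1)\sigma/a$ and use the variables
$$w=\frac1\sigma\ln\frac{x(1-x^*)}{x^*(1-x)},\qquad u=(1+\beta)y-1,\qquad Q(w)=\frac{U(x)}{\alpha a},$$
$$Z=\kappa e^{-\mathcal H/a}=\kappa\,y(1-y)^\beta e^{-Q(w)}.\tag{16}$$
Thus $Z_0=\lambda_a$. The idea is that $Z$ behaves as a Feller branching diffusion [15], run by a clock that advances only at the bottlenecks.

To define the clock, let $\varphi$ be the polar angle of $(-w,-u)$, continued along the path from $\varphi_0\in[-\pi/2,3\pi/2)$. Put $j=\lfloor\varphi/\pi\rfloor$. Even $j$ corresponds to the lower half $u\le0$, and odd $j$ to the upper half.

Let $\gamma=\lim\kappa^{1/\beta-1}$ if $\beta\ge1$, and let $\gamma=0$ if $\beta<1$. Put $\gamma_j=1$ for even $j$ and $\gamma_j=\gamma$ for odd $j$. With $\theta_0=0$ and $\theta_{j+1}=\theta_j+\gamma_j$ for $j\in\mathbb Z$, the clock is
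$$\Theta=\theta_j+\gamma_j\tilde\Phi\big((-1)^jw\big).\tag{17}$$
Here $\tilde\Phi$ is the standard normal distribution function $\Phi$ with its tails smoothly cut off over a unit interval, so that it equals 0 or 1 for $|w|\ge\ln\ln\kappa$. Writing $\omega=1/(1+w^2)$, we have $\tilde\Phi'=\Phi'+o(\omega)$ uniformly, and $\tilde\Phi''$ is bounded.

Fix $\epsilon,\delta\in(0,1/4]$ and $L<\infty$. Let $\mathcal D=\{Z\ge\epsilon\}$, intersected with $\{y\le1-\delta\}$ if $\beta<1$. The *core* is the set $\{|w|<1,\ |u|<1/2\}$.

**Lemma 2.** *Under (15), the following estimates hold uniformly.*

*(i) On $\{Q\le2\ln\kappa\}\supset\mathcal D$, we have $|w|\le C\ln\kappa$, $x(1-x)=\kappa^{-o(1)}$ and $\mathcal Ly=y(1-y)Q'(w)$. The quantities $|\mathcal Lw+u|$, $\Gamma w$, $\Gamma y$ and the jumps of $w$ and $y$ are at most $\kappa^{-1+o(1)}$.*

*(ii) On $\mathcal D$, the jumps of $\ln Z$ are $o(1)$. If also $Z\le L$ and $|u|<1/2$, then $|w|\ge\sqrt{\ln\kappa}/C$.*

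*(iii) On $\mathcal D$ outside the core, $\mathcal L\varphi\ge\omega/C$ and $\Gamma\varphi\le\kappa^{-1+o(1)}$. This $C$ does not depend on $\epsilon$ or $L$.*

*(iv) On $\mathcal D\cap\{Z\le L\}$, for bounded $j$ and any fixed smooth $f$ on $(0,\infty)\times\mathbb R$,*
$$\mathcal Lf(Z,\Theta)=\gamma_j\Phi'(w)\,(z\partial_z^2f+\partial_\theta f)(Z,\Theta)+o(\omega).\tag{18}$$

The proof is in Appendix B. Suppose that before a stopping time $\tau$ the chain stays in $\mathcal D$, avoids the core, and has bounded $\varphi$. Then (i) and (iii) give
$$\mathbb E\int_0^\tau\omega\le C,\qquad\mathbb E\tau\le C\ln^2\kappa,\qquad\min_{t\le\tau}\varphi_t\ge\varphi_0-o_P(1).\tag{19}$$
In particular, the error in (18) integrates to $o(1)$.

We use the test functions $f_T(z,\theta)=e^{-z/(T-\theta)}$ for $\theta<T$, extended by zero for $\theta\ge T$. They are smooth for $z>0$ and satisfy $z\partial_z^2f_T+\partial_\theta f_T=0$.

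**Proposition 1.** *Assume (15) and $\beta\ge1$. If $Z_0\to\bar z\in(0,\infty)$ and $\Theta_0\to\bar\theta$, then*
$$\rho\to\mathbb P\Big(\bar\theta+\bar z/\mathcal E\in\bigcup_{j\text{ odd}}(\theta_j,\theta_{j+1})\Big).\tag{20}$$
*If $Z_0\to\infty$, then $\rho\to\gamma/(1+\gamma)$.*

*Proof.* Take $\epsilon<\bar z$ and a large integer $L>\bar z$. Let $\tau$ be the first time that $Z\notin[\epsilon,L]$ or $\varphi\notin[-\pi,2\pi L]$. By Lemma 2(ii), the chain avoids the core before $\tau$. Equations (18) and (19) give, for $\bar\theta<T<L$,
$$\mathbb Ef_T(Z_\tau,\Theta_\tau)\to e^{-\bar z/(T-\bar\theta)}=\mathbb P(\bar\theta+\bar z/\mathcal E\le T).$$
The exit $\varphi<-\pi$ has vanishing probability. The exit $\varphi>2\pi L$ contributes zero, since then $\Theta\ge L$. The exit $Z>L$ contributes at most $e^{-L/(T+1)}$.

Let $\epsilon\to0$ and $L\to\infty$ slowly, simultaneously for all rational $T$. Put $\Theta^\dagger=\Theta_\tau$ if $Z_\tau<\epsilon$, and $\Theta^\dagger=\infty$ otherwise. On $\{Z_\tau<\epsilon\}$, for every $T'<T$,
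$$(1-o(1))\mathbf 1\{\Theta^\dagger\le T'\}\le f_T(Z_\tau,\Theta_\tau)\le\mathbf 1\{\Theta^\dagger<T\}.$$
Hence $\Theta^\dagger$ converges in law to $\bar\theta+\bar z/\mathcal E$.

This law has no atoms. Outside an event of arbitrarily small probability, $\Theta^\dagger$ is therefore finite and bounded away from all the $\theta_j$. Then $w_\tau$ is bounded, $Z_\tau\to0$ and $\gamma_j>0$.

- If $j$ is even, then $(1-y)^\beta\ge1/e$, so $\kappa y\to0$. Lemma 1 gives $\rho\to0$ from that state.
- If $j$ is odd, then $\gamma>0$, $\beta\to1$ and $y\ge1/(1+\beta)$. Hence $\kappa(1-y)=\kappa^{1-1/\beta}(Ze^Q/y)^{1/\beta}\to0$, and the reflected Lemma 1 gives $\rho\to1$.

This proves (20).

If $Z_0\to\infty$, wait until $Z\le L$. This happens almost surely, since $Z=0$ on the boundary, and then $Z=L+o(1)$ by Lemma 2(ii). Apply (20) with $\bar z=L$. The density of $L/\mathcal E$ has total variation $O(1/L)$, so the right side is $\gamma/(1+\gamma)+O(1/L)$, uniformly in $\bar\theta$. Let $L\to\infty$. ∎

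The next proposition treats one passage through the bottleneck with the larger weight.

**Proposition 2.** *Assume (15) and $\beta<1$. Let $x_0\le x^*$, let $y_0$ be bounded away from 0 and 1, and let $Z_0\to\bar z\in(0,\infty]$. Suppose that $\rho\to1$ along every sequence of states with $w\ge-1$, $x(1-x)=N^{-o(1)}$, and $y$ bounded away from 0 and 1. Then $\rho\to1-e^{-\bar z}$ from $(x_0,y_0)$.*

*Proof.* Choose $\delta\le1/4$ with $y_0\in[2\delta,1-2\delta]$. Stop at the first time $\tau$ that $Z<\epsilon$, or $y>1-\delta$, or the chain is in $\mathcal S=\{w\ge-1,\ y\ge\delta\}$. Before $\tau$ we have $w<-1$ or $u\le-1/2$. So the core is avoided, $\varphi\in(-\pi/2,\pi)$, $\Theta\in[0,1]$, and (19) holds.

Let $F(y)$ be smooth and nondecreasing, equal to 0 below $1-2\delta$ and to 1 above $1-\delta$. Before $\tau$, $y\ge\delta$ implies $\mathcal Ly\le0$, so $\mathcal LF\le\kappa^{-1+o(1)}$. By (19), the exit $y>1-\delta$ has vanishing probability.

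For $0<T\le2$, let $f=\chi(z/L)f_T$, where $\chi$ is a smooth cutoff equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. Then $|z\partial_z^2f+\partial_\theta f|\le Ce^{-L/4}$ for $\theta\in[0,1]$. We use (18) on $\{Z\le3L\}$, while $\mathcal Lf=0$ on $\{Z>3L\}$. If $\bar z<\infty$, then $w_0\le-\sqrt{\ln\kappa}/C$ and $\Theta_0=0$. Thus, also when $\bar z=\infty$,
$$\mathbb Ef(Z_\tau,\Theta_\tau)=e^{-\bar z/T}+O(e^{-L/4})+o(1).$$
At an exit into $\mathcal S$, either $Z\ge2L$, or $w\ge\sqrt{\ln\kappa}/C$ and $\Theta=1$. So $f$ vanishes there when $T<1$.

Let $\epsilon\to0$ and $L\to\infty$ slowly, and define $\Theta^\dagger$ as before. For $T<1$ we obtain $\mathbb P(\Theta^\dagger\le T)\to e^{-\bar z/T}$. For $T>1$, nonnegativity of $f$ gives $\limsup\mathbb P(\Theta^\dagger<\infty)\le e^{-\bar z/T}$. Hence $\mathbb P(\Theta^\dagger<\infty)\to e^{-\bar z}$, and no mass accumulates at 0 or 1. On this event Lemma 1 gives $\rho\to0$, as in Proposition 1. Otherwise the chain w.h.p. enters $\mathcal S$ at a state covered by the hypothesis. ∎

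### 6.3 Unequal weights

Suppose that $a\le b$ and $\Omega\to\infty$. Then $\sigma_a\to0$ and $\kappa_b^2\asymp\Omega$. If $\beta=O(\ln\kappa_b)$, then (15) holds and
$$\lim q=\gamma/(1+\gamma).\tag{21}$$
Indeed, $\ln\Omega\sim2\ln\kappa_a$, so
$$(1-1/\beta)\ln\kappa_a=(1+o(1))\,\frac{\beta+1}{2\beta}\cdot\frac{\beta-1}{\beta+1}\ln\Omega.$$
Either the exponents defining $\gamma$ and $q$ both diverge, or $\beta\to1$ and they have the same limit.

**Proposition 3.** *Let $a\le b$, $\Omega\to\infty$ and $q\to0$. Suppose that the start is regular, that $\liminf y_0>0$, and that either $x_0\le x^*$ or $U(x_0)=O(\alpha b)$. Then $\rho\to0$.*

*Proof.* If $\beta$ is bounded, then $x_0\le x^*+O(\sigma_a)$. Use Lemma 1 with $\nu=a$ if $Z_0\to0$, and Proposition 1 with $\gamma=0$ otherwise. From now on let $\beta\to\infty$.

*Step 1: crime falls below $x^*$.* Write $P=\alpha b$ and fix a small $\eta>0$. The target is the set $\{x<x^*,\ U\ge\eta P\}$. If the chain does not start there, then $U(x_0)=O(P)$. Put $V=U/P-\ln(1-y)$, and stop when one of the following occurs:

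- the target is reached;
- $|V-V_0|>\eta$;
- $x>x^*$ and $U>U(x_0)+\eta P$.

Until then $U\le U(x_0)+\eta P$, and $y$ is bounded away from 0 and 1.

Put $\Lambda=\max(\sqrt P,P)$ and $\ell=\Lambda^{-1}\ln\frac{x(1-x^*)}{x^*(1-x)}$. On this domain, $\ell$ and $\partial_\ell(U/P)=-\Lambda\psi/P$ are bounded. Also
$$e_N:=\frac1{\min(1,\sqrt P)}\left(\frac1M+\frac1{Nx(1-x)}\right)\to0$$
uniformly. For $P\le1$ this follows from $M\sqrt P\asymp\kappa_b$ and $x(1-x)\ge1/C$. For $P\ge1$, regularity gives $x(1-x)\ge N^{-1/2}$ when $\eta$ is small.

In time units of $(N-1)\Lambda/b$, equation (4) and Taylor's formula give
$$\mathcal L\ell=-y+O(\beta^{-1}+e_N),\qquad\mathcal LV=O(\beta^{-1}+e_N),\qquad\Gamma\ell+\Gamma V=O(e_N).$$
The stopping time therefore has bounded mean. Throughout the run, $V=V_0+o_P(1)$ and $\ell\le\ell_0+o_P(1)$. Hence the target is reached first w.h.p.

Let $\eta\to0$ slowly. The state reached is regular. Indeed, $V$ is bounded, $U\le U(x_0)+o(P)=o(\ln N)$, and
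$$P\ln\frac1{1-y}\le P\ln\frac1{1-y_0}+U(x_0)+o(P).$$

*Step 2: the case $\beta/\ln\kappa_b\to\infty$.* Choose $\nu\ge a$ by $\kappa_\nu=\max\{\kappa_a,\sqrt{\min(\kappa_b,M)}\}$. Then $\sigma_\nu\to0$, $\kappa_\nu\to\infty$, and $b/\nu\ge\min(\beta,\kappa_b)\gg\ln\kappa_b$. If $\eta$ decreases slowly enough, then $U/(\alpha\nu)\ge\eta b/\nu\ge2\ln\kappa_b$ on the target. Lemma 1 applies.

*Step 3: the case $\beta=O(\ln\kappa_b)$.* Now (15) holds. Let $\eta\beta\to\infty$, so that $w\to-\infty$ on the target. Continue until $u\le1$, or $Q\ge2\ln\kappa$, or $w\ge0$. Until then Lemma 2(i) gives $\mathcal Lw\le-1/2$ and $\mathcal Ly\le0$. The mean duration is $O(\ln\kappa)$, so the martingale parts of $w$ and $y$ are $o_P(1)$.

W.h.p. we thus reach a regular state with $w<0$, and with $u\le1$ or $Q\ge2\ln\kappa$. If $Z\to0$ there, then $\kappa ye^{-Q}\to0$, because $u\le1$ implies $(1-y)^\beta\ge e^{-3}$ for large $\beta$. Lemma 1 then applies. If $Z$ is bounded away from zero, Proposition 1 applies with $\gamma=0$. ∎

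### 6.4 Proof of Theorem 1

**Part (i).** Formula (10) is invariant under reflection, so we may take $a\le b$. The start is regular: by hypothesis if no reflection was needed, and otherwise because both weights are bounded.

Suppose first that $\lim q>0$. Then $\beta\to1$ and $\gamma>0$. Let $\lambda_a\to\bar z\in[0,\infty]$. By (6),
$$\lambda_b=\sqrt\beta\,\kappa_a^{1-1/\beta}\lambda_a^{1/\beta}\to\bar z/\gamma.$$
If $\bar z=0$, Lemma 1 or its reflection gives (10). If $\bar z=\infty$, Proposition 1 does.

If $0<\bar z<\infty$, then $|w_0|\ge\sqrt{\ln\kappa}/C$. So $\Theta_0=0$ for $x_0<x^*$ and $\Theta_0=1$ for $x_0>x^*$. Divide the clock in (20) by its period $1+\gamma$. From $\bar\theta=0$, the even intervals have probability $\Psi(\bar z,\frac1{1+\gamma})$. From $\bar\theta=1$, the odd intervals have probability $\Psi(\frac{\bar z}\gamma,\frac\gamma{1+\gamma})$. By (21), this is (10).

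Now suppose that $q\to0$. We must show that $\rho_0\to0$ for $x_0\le x^*$, and that $\rho_0=e^{-\lambda_b}+o(1)$ for $x_0\ge x^*$. Proposition 3 covers $x_0\le x^*$. It also covers $U(x_0)=O(\alpha b)$, where $\lambda_b\to\infty$.

In the remaining case $x_0>x^*$ and $\alpha b\to0$. The reflected chain satisfies (15), with weight ratio below one and $Z_0=\lambda_b$. If $\lambda_b\to0$, apply Lemma 1 to it. Otherwise apply Proposition 2, whose hypothesis is supplied by Proposition 3 for the unreflected chain. Both give $\rho_0=e^{-\lambda_b}+o(1)$.

**Part (ii).** Here $\alpha b\to\infty$, while $a$ and $n$ are bounded. Choose $\delta$ with $x_0,y_0\le1-2\delta$, and fix a small $\eta>0$. Stop when $X=0$, or $y<\eta$, or $\max(x,y)>1-\delta$.

In the original time units, $\mathcal Lx\le-bx/(CN)$ until then. Thus $\mathbb E\int_0^\tau x\le CN/b=o(M)$, and the drift of $y$ gives $\mathbb E\tau=O(M)$. By (4), the martingale parts of $x$ and $y$ are $o_P(1)$. Uniformly for $t\le\tau$,
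$$x_t\le x_0+o_P(1),\qquad\ln\frac1{1-y_t}+\frac c{M-1}\int_0^ty=\ln\frac1{1-y_0}+o_P(1).$$
The third exit therefore has vanishing probability. On the exit $y<\eta$, apart from an event of vanishing probability, $\frac b{N-1}\int_0^\tau y\ge(1+\eta)\ln N$, provided $\eta$ is small enough.

By (2), the odds $F=X/(N-X)$ satisfy $\mathcal LF\le-(1-o(1))\frac{by}{N-1}F$. Since $F\ge1/N$ whenever $X>0$, the associated supermartingale shows that the exit $y<\eta$ with $X>0$ has probability at most $CN^{-\eta+o(1)}+o(1)$. Hence $X_\tau=0$ w.h.p. ∎

### 6.5 Proof of Theorem 2

Put $v=M(x-x^*)$. Both $\kappa_a$ and $\kappa_b$ are bounded. If $v_0\to-\infty$, choose $\nu$ with $M\sigma_\nu=|v_0|^{1/2}$. Then $U(x_0)/(\alpha\nu)\ge|v_0|/C$, and Lemma 1 gives $\rho_0\to0$. Reflection handles $v_0\to+\infty$.

Let $\bar v$ be finite and measure time in units of $M^2$. By (4), $\Gamma v=O(M/N)$, the drifts and covariances of $(v,y)$ converge locally uniformly to those of (11), and the jumps vanish. The coefficients of (11) are continuous. Its martingale problem is well posed, by Girsanov's theorem applied to the neutral Wright–Fisher diffusion, since $v$ is a functional of the path of $y$ that is bounded on finite time intervals. These conditions imply weak convergence of the chain to (11) [16, Ch. 7, Theorem 4.1].

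The limit is absorbed almost surely. To see this, first freeze $v$. The Dirichlet Green function of $\partial^2+2\theta\partial$ on $(0,1)$ satisfies
$$G(y',y)\le G(y,y)=[\theta\coth\theta y+\theta\coth\theta(1-y)]^{-1}\le y(1-y).$$
So the frozen process has mean absorption time at most $2/s^*$, whatever the value of $v$. During time $4/s^*$, the true $v$ changes by a bounded amount, so the Girsanov density of the frozen law with respect to the true law has bounded second moment. By Cauchy–Schwarz, the true process is absorbed within that time with probability bounded below, uniformly in its starting point.

Along states with $v$ bounded and $y\to0$, Lemma 1 with $\kappa_\nu\to\infty$ slowly gives $\rho\to0$. Likewise $\rho\to1$ if $y\to1$. Weak convergence at a fixed time $t$ now yields
$$\mathbb P(y_t=1)\le\liminf\rho_0\le\limsup\rho_0\le1-\mathbb P(y_t=0),$$
where the probabilities refer to (11). Let $t\to\infty$. ∎

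## 7 Discussion

The reversal has a simple mechanism. Under the linear rule, crime falls at a rate proportional to $p-g$ while inspection is common, and recovers at a rate proportional to $g$ while inspection is rare. When $p>2g$ the second phase lasts longer. The strategy Inspect then passes through the deeper bottleneck, and once it is lost nothing restrains crime. Severe punishment succeeds by a different route: it must remove the last criminal before inspection collapses. This costs a penalty of order $(N/M)\ln N$ and requires an unbounded response to payoff differences.

For the parameters of Fig. 4 of [4], namely $N=1000$, $M=100$, $k=1$, $r=4$ and $x_0=y_0=1/2$, equation (13) gives $J\approx1.1$ and $p_+\approx100$. This is consistent with the observation in [4] that the high-penalty branch depends on the absolute size of $p$. Our theorems give no rate of convergence, so the comparison is only indicative.

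We have not treated bounded $M$, comparable population sizes, or the profile of $\rho_0$ inside the window $p=(1+o(1))p_+$. It would also be useful to know whether the absorption probability of (11) is nonincreasing in $B$. That would extend Corollary 2, for fixed penalties, to the critical scale $M\asymp N^{1/3}$.

## Appendix A: Proof of Lemma 1

We use the original time units. Write $\sigma=\sigma_\nu$ and $K=M\sigma\asymp\kappa_\nu$. Fix $R\ge0$ and $\delta>0$ with $x_0\le x^*+R\sigma$ and $y_0\le1-2\delta$. Call a value of $X$ *left* if $x<x^*-\sigma$, and *central* otherwise.

### A.1 A weighted count of inspectors

For left $i$, define
$$\xi_i=(1-K^{-1/3})\min\left\{\frac{|U'(i/N)|}{\alpha\nu N},\,K^{-1/2}\right\},\qquad f(X)=\prod_{i\ge X,\ i\text{ left}}(1+\xi_i)^{-1}.$$
Put $\zeta=\sigma Yf(X)$. The function $f$ is nondecreasing and equals 1 on central values. Since $|U'|=\psi/[x(1-x)]$ decreases on $(0,x^*)$ and $N\sigma\to\infty$, we have $\xi_i\le\xi_{i-1}\le4\xi_i$. For $i=1$, both are given by the cap.

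Where $U\le3\alpha\nu\ln K$, we have $x(1-x)=K^{-o(1)}$ and $|U'|\le\sigma K^{o(1)}$. There $|U'|/(\alpha\nu N)\le K^{-1+o(1)}$, so the cap is inactive. Comparison with an integral gives $-\ln f\ge U/(\alpha\nu)-C$ for left values in this range. By monotonicity of $f$,
$$f(X)\le C\max\{e^{-U(x)/(\alpha\nu)},K^{-2}\}\qquad\text{for }x\le x^*+R\sigma.$$
Hence $\zeta_0\to0$.

Fix a small $\epsilon>0$. Let $\tau$ be the first time that $Y=0$, or $\zeta>\epsilon$, or $x>x^*+(R+1)\sigma$, or $y>1-\delta$.

For left $X\ge1$, discard the negative term proportional to $b$ and use $\xi_{X-1}\ge\xi_X$. This gives
$$\mathcal Lf\le S_Xf\xi_X\,[a(1-y)+n\xi_X].$$
In $\mathcal L(Yf)$, moves in opposite directions make a nonpositive cross term. By (3), moves in the same direction contribute at most $CaS_XS_Yf\xi_X$. Also $aS_X\xi_X\le(1-K^{-1/3})\psi/(M-1)$. Therefore
$$\mathcal L(Yf)\le\frac{Yf(1-y)\psi}{M-1}\Big[-1+(1-K^{-1/3})(1+CK^{-1/2})\Big]\le0.$$
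The inequality $\mathcal L(Yf)\le0$ is immediate at $X=0$. By concavity, $\mathcal L\sqrt\zeta\le0$ on left values.

For central $X$, use $f\le1$, $|\psi|\le C\sigma$, and $\sqrt{1+t}\le1+t/2-t^2/16$ for $|t|\le1$. Since $\sigma Y\le\epsilon$ with $\epsilon$ small,
$$\mathcal L\sqrt\zeta\le\sqrt\sigma\,S_Y\left(C\sigma Y^{-1/2}-\frac{s(x)}{16}Y^{-3/2}\right)\le-\frac\sigma{CM}.$$
If $T_c$ denotes the time spent at central values before $\tau$, it follows that
$$\mathbb P(\zeta_\tau>\epsilon)\to0,\qquad\mathbb ET_c=o(M/\sigma).\tag{A1}$$

### A.2 Inspection is lost

The count $X$ rises at rate at most $Ca$. By (A1), its expected number of upward steps from central values is $o(aM/\sigma)=o(N\sigma)$. The exit $x>x^*+(R+1)\sigma$ needs at least $N\sigma$ such steps, so its probability vanishes.

On left values $\psi\ge(c+d)\sigma$. The drift of $y$, the inequality $\mathbb Ey_\tau\ge0$ and (A1) give $\mathbb E\int_0^\tau y\le CM/\sigma$. Hence $\mathbb E\int_0^\tau\Gamma y\le C/K$. The negative part of $\psi$ contributes only $o_P(1)$ to the integrated drift, again by (A1). With $\psi_+=\max(\psi,0)$, we obtain uniformly for $t\le\tau$
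$$\ln\frac1{1-y_t}+\frac1{M-1}\int_0^ty\psi_+=\ln\frac1{1-y_0}+o_P(1).\tag{A2}$$
This excludes the exit $y>1-\delta$. Thus $Y_\tau=0$ w.h.p.

### A.3 Criminals survive

Let $F=\exp[U(\min(x,x^*))/c]$. Then $F\asymp1/x$, $F$ is continuously differentiable, and $|F''|\le CF/x^2$ for $x\ne x^*$. Fix a small $\eta>0$. Before $\tau$, and while $X\ge N^\eta$,
$$\frac{\mathcal LF}F\le\frac{\psi_+[by-a(1-y)]}{c(N-1)}+\frac{C(a+by)}{NX}.$$
On left values $X\psi\to\infty$ uniformly, so the right side is at most $(1+o(1))\psi by/[c(N-1)]$. On central values, (A1) shows that the last term integrates in expectation to $O(\alpha(a+b)/(N\sigma))=o(\ln N)$.

Regularity gives $\ln F_0=o(\ln N)$. The supermartingale maximal inequality and (A2) now yield
$$\sup_t\ln F_t\le\frac{\alpha b}c\ln\frac1{1-y_0}+o_P(\ln N),$$
up to $\tau$ or the first time that $X<N^\eta$. By (14), this is w.h.p. below $(1-2\eta)\ln N$ if $\eta$ is small. So $X_\tau\ge N^\eta$ w.h.p.

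Once $Y=0$, the ratio of the downward to the upward rate of $X$ is $n/(a+n)\le C/(1+C)$. By the gambler's ruin formula, $X$ reaches $N$ w.h.p. ∎

## Appendix B: Proof of Lemma 2

**(i)** We have $Q(0)=Q'(0)=0$ and $Q''=x(1-x)/[x^*(1-x^*)]$. This is positive and bounded, and it tends to 1 locally uniformly in $w$. Hence $|Q'|\le C|w|$, and $|Q'|\ge1/2$ for $|w|\ge1$.

If $Q\le2\ln\kappa$, it follows that $|w|\le C\ln\kappa$ and $x(1-x)\ge e^{-\sigma|w|}/C=\kappa^{-o(1)}$. By (4) and Taylor's formula, the jumps of $w$, $|\mathcal Lw+u|$ and $\Gamma w$ are all at most
$$\frac{C(1+\beta)}{N\sigma x(1-x)}\le\kappa^{-1+o(1)}.$$
The jumps of $y$ are $1/M=o(1/\kappa)$, and (4) gives exactly
$$\mathcal Ly=y(1-y)Q'(w),\qquad\Gamma y=\sqrt{\frac2\pi}\,\frac{s(x)}{s^*}\,\frac{y(1-y)}\kappa.$$

**(ii)** Put
$$I_0=\frac1{\kappa y},\qquad I_1=\frac{(1+\beta)^2}{\kappa(1-y)},\qquad I=I_0+I_1.$$
On $\mathcal D$ we have $I_0\le e^{-Q}/\epsilon$. If $\beta<1$, then $I_1\le C/\kappa$. If $\beta\ge1$, we use the identity
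$$\frac1{\kappa(1-y)}=\kappa^{1/\beta-1}\left(\frac{ye^{-Q}}Z\right)^{1/\beta}.\tag{B1}$$
Treating $\beta\le2$ and $\beta\ge2$ separately gives
$$I\le Ce^{-Q/2}+\kappa^{-1/2+o(1)}.\tag{B2}$$
The jumps of $\ln y$ and $(1+\beta)\ln(1-y)$ are therefore $O(\sigma I)=o(1)$. Those of $Q$ are $o(1)$ by (i).

If $|u|<1/2$, then $y(1-y)^\beta\ge1/[C(1+\beta)]$. So $Z\le L$ forces $Q\ge(1-o(1))\ln\kappa$, and hence $|w|\ge\sqrt{\ln\kappa}/C$.

**(iii)** Outside the core, the polar angle has bounded first and second derivatives in $(w,u)$. By (i), $\Gamma\varphi\le\kappa^{-1+o(1)}$ and
$$\mathcal L\varphi=\frac{u^2+(1+\beta)y(1-y)\,wQ'(w)}{w^2+u^2}+O(\kappa^{-1+o(1)}).$$
Both terms in the numerator are nonnegative. If $|u|\ge1/2$, the fraction is at least $\omega/4$. Otherwise $|w|\ge1$, $wQ'\ge1/2$, $(1+\beta)y\ge1/2$ and $1-y\ge\delta$, so it is at least $\delta\omega/4$. Every fixed negative power of $\kappa$ is $o(\omega)$ by (i), which proves (iii).

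**(iv)** The first-order terms in $\mathcal L\ln Z$ cancel, because $\mathcal H$ is conserved. Expanding to second order, and bounding cross terms by Cauchy–Schwarz, gives
$$\begin{aligned}\mathcal L\ln Z&=-\frac{s(x)}{\sqrt{2\pi}\,s^*}\left[\frac{1-y}{\kappa y}+\frac{\beta y}{\kappa(1-y)}\right]+o(I)+o(\omega),\\ \Gamma\ln Z&=\frac{2s(x)}{\sqrt{2\pi}\,s^*}\,\frac{u^2}{\kappa y(1-y)}+o(I)+o(\omega).\end{aligned}$$
Both main terms are $O(I)$. By (ii), $\Theta$ is locally constant where $j$ changes. Hence $\mathcal L\Theta=\gamma_j|u|\Phi'(w)+o(\omega)$ and $\Gamma\Theta\le\kappa^{-1+o(1)}$. Here $\gamma_j|u|$ is bounded, because $\gamma>0$ forces $\beta\to1$.

We claim that, up to errors $o(\omega)$,
$$\mathcal L\ln Z=-\frac{\gamma_j\Phi'(w)}Z,\qquad\Gamma\ln Z=\frac{2\gamma_j\Phi'(w)}Z,\qquad\mathcal L\Theta=\gamma_j\Phi'(w).\tag{B3}$$
It suffices to check this along sequences of states. If $|w|\to\infty$, every term is $o(\omega)$, by (B2) and $Q\ge(|w|-1)/2$. If $w$ converges, then $x\to x^*$, $Q-w^2/2\to0$ and $y(1-y)^\beta\asymp1/\kappa$. There are three cases.

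- If $j$ is even, then $(1-y)^\beta\ge1/e$, so $y\asymp1/\kappa$. Thus $u\to-1$, $I_1\to0$ and $I_0=e^{-w^2/2}/Z+o(1)$.
- If $j$ is odd and $\gamma=0$, then $y\ge1/(1+\beta)$, so $I_0\to0$. Also $I_1\to0$, directly if $\beta<1$ and by (B1) otherwise.
- If $j$ is odd and $\gamma>0$, then $\beta$, $y$ and $u$ tend to 1. Again $I_0\to0$, and (B1) gives $1/[\kappa(1-y)]=\gamma e^{-w^2/2}/Z+o(1)$.

Each case yields (B3). Finally, expand $f$ to second order in $(\ln Z,\Theta)$. The jumps are $o(1)$, so the remainder is $o(\omega)$. The second-order terms involving $\Theta$ are $o(\omega)$ by Cauchy–Schwarz. Since $\partial_{\ln z}^2-\partial_{\ln z}=z^2\partial_z^2$, equation (18) follows. ∎

## References

[1] G. S. Becker, Crime and punishment: an economic approach. *J. Polit. Econ.* **76**, 169–217 (1968).

[2] G. Tsebelis, The abuse of probability in political analysis: the Robinson Crusoe fallacy. *Am. Polit. Sci. Rev.* **83**, 77–91 (1989).

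[3] L. Andreozzi, Oscillations in the enforcement of law: an evolutionary analysis. *Homo Oeconomicus* **18**, 403–428 (2002).

[4] B. Y. S. Ishikawa and J. F. Fontanari, Finite population dynamics resolve the central paradox of the Inspection Game. arXiv:2510.24905 (2025).

[5] M. Frean and E. R. Abraham, Rock–scissors–paper and the survival of the weakest. *Proc. R. Soc. B* **268**, 1323–1327 (2001).

[6] M. Berr, T. Reichenbach, M. Schottenloher and E. Frey, Zero-one survival behavior of cyclically competing species. *Phys. Rev. Lett.* **102**, 048102 (2009).

[7] M. Parker and A. Kamenev, Extinction in the Lotka–Volterra model. *Phys. Rev. E* **80**, 021129 (2009).

[8] J. Barré, B. Fernandez and G. Panel, Slow-fast dynamics in stochastic Lotka–Volterra systems. arXiv:2205.04370 (2022).

[9] D. G. Kendall, On the generalized "birth-and-death" process. *Ann. Math. Stat.* **19**, 1–15 (1948).

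[10] O. A. van Herwaarden, Stochastic epidemics: the probability of extinction of an infectious disease at the end of a major outbreak. *J. Math. Biol.* **35**, 793–813 (1997).

[11] T. L. Parsons, B. M. Bolker, J. Dushoff and D. J. D. Earn, The probability of epidemic burnout in the stochastic SIR model with vital dynamics. *Proc. Natl. Acad. Sci. USA* **121**, e2313708120 (2024).

[12] T. Sekiguchi and H. Ohtsuki, Fixation probabilities of strategies for bimatrix games in finite populations. *Dyn. Games Appl.* **7**, 93–111 (2017).

[13] E. V. M. Vieira and J. F. Fontanari, When less is more: evolutionary dynamics of deception in a sender-receiver game. arXiv:2502.02713 (2025).

[14] M. Kimura, On the probability of fixation of mutant genes in a population. *Genetics* **47**, 713–719 (1962).

[15] W. Feller, Diffusion processes in genetics. In *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 227–246 (1951).

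[16] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, New York (1986).
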